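# Learning Guarantees on Finite Metric Spaces via Averaging Along Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios, Neuman and Pammer bounded the generalization gap of Lipschitz models on finite metric spaces by means of a Wasserstein concentration inequality that adapts to a Euclidean representation dimension $m$. We give a short proof of both results, with all their constants. Its main step applies the fundamental theorem of calculus on the segment from a data point to a uniform point of the convex hull of the support. One variance estimate then gives the rates in all dimensions, with no partitions, covering numbers or Fourier series. For $m\ge3$, the original constant of order $\sqrt m$ improves to a constant below $4$. We also show that the worst-case bounds in terms of cardinality need no embedding theorem.

## I. Introduction

A model run on a digital computer has finitely many possible inputs and outputs, so its data lie in a finite metric space. Kratsios, Neuman and Pammer [1] exploited this by representing that space in $\mathbb R^m$, which gives one generalization bound for each $m$. Their proof imports a Euclidean concentration lemma [2], whose constants come from Kloeckner's multiscale analysis [3]. It also imports embedding theorems of Bourgain [4], Johnson and Lindenstrauss [5], and Matoušek [6]. We prove their theorems without invoking any of these results.

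*a) The learning problem.* Given $N$ independent samples from a law $\mathbb P$ on a finite product $\mathscr X\times\mathscr Y$, one compares the empirical risk of a Lipschitz hypothesis with its population risk and with its noiseless risk. Each risk is the integral of the same Lipschitz function against a different measure. The task is therefore to control the $1$-Wasserstein distance $\mathcal W(\mathbb P,\mathbb P^N)$ between $\mathbb P$ and its empirical measure.

*b) Concentration on finite metric spaces.* The fluctuations of this distance are easy to bound, and the difficulty lies in its mean. Our estimate of the mean is the following.

**Informal Theorem (One integral for all dimensions).** *If a finite metric space of diameter $D$ embeds in $\mathbb R^m$ with distortion $\tau$, then every law $\mathbb P$ on it satisfies $\mathbb E\,\mathcal W(\mathbb P,\mathbb P^N)\le\tau D\,I_m(N)$, where*

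$$
I_m(N):=\int_0^1\min\Big\{2,\frac1{\sqrt{Ns^m}}\Big\}\,ds. \tag{1}
$$

To see where (1) comes from, move a data point a fraction $s$ of the way towards a uniform point of a convex set containing the support. Its mass is then spread over a fraction $s^m$ of that set. The second term in the minimum is the resulting standard deviation, and the first is the triangle inequality.

### A. Summary of contributions

Theorems 1 and 2, together with Proposition 1, are the two main theorems of [1]. The proof is simpler in three ways.

1. The imported Euclidean estimate is replaced by Lemma 1, whose proof is one change of variables and one variance bound.
2. The worst-case bounds in terms of cardinality follow from the variance of a binomial variable, in place of the embedding theorems.
3. Fluctuations are bounded in the original space. No couplings or two-sided estimates pass through the embedding.

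The theorems in [1] also record that embeddings with certain distortions exist. None of our inequalities depends on this fact. We prove it in the Appendix so that every clause is covered.

### B. Outline of paper

Section II fixes notation, Section III states the theorems, and Section IV notes what the proof adds to them. Section V contains the proofs.

### C. Comparison with related work

*a) Multiscale partitions.* The standard proof of the Euclidean rates goes back to Dudley [7]; see also [8]–[10]. The shortest version we know that yields the required constants is that of [3, Section 2]. It builds nested dyadic partitions, expands a Lipschitz function along them with a remainder, and sums binomial estimates over cells and levels. It then chooses the depth separately in three regimes, and passes from the maximum norm to the Euclidean norm at a cost of $\sqrt m$.

Our parameter $s$ plays the role of the dyadic scale. However, the identity we use is exact and Euclidean, so there is no hierarchy, remainder, integer depth or change of norm.

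Constants that stay bounded in $m$ were obtained by Lei [11] and made explicit by Fournier [12], using fine covering estimates for balls. For a ball of unit diameter, Fournier's constant tends to $4$ as $m\to\infty$. The one obtained here tends to $2$.

*b) Smoothing.* Bobkov and Ledoux [13] give a short proof through periodization, Fourier series and heat smoothing. For $m=2$ they obtain the rate $\sqrt{\log N/N}$, which is better than the rate in [1] and here. Their constant $16\sqrt m$ for $m\ge3$ is too large for Theorem 1. Divol's short proof [14] assumes a density bounded above and below, which excludes finitely supported laws.

*c) Origin of the ingredients.* Identity (8) below is the classical formula behind the Poincaré inequality on convex sets [15, Lemma 7.16] and Bogovskiĭ's solution of the divergence equation [16]. Bounding a transport cost by a vector field goes back to Beckmann [17], and it underlies the PDE approach to random matching [18]. Hamm and Khurana [19] use Bogovskiĭ's theorem to compare Wasserstein and $L^p$ distances between densities. Our contribution is to estimate the variance of this classical kernel separately for each $s$, an argument we have not seen elsewhere.

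The bound (11) is folklore, and the use of bounded differences is standard [3], [10]. The reduction of Theorem 2 to a Wasserstein estimate is that of [1], [2].

## II. Preliminary

### A. Background and notation

Logarithms are natural unless a base is shown, $|\cdot|$ is the Euclidean norm, and $m\vee2=\max\{m,2\}$.

*a) On metric spaces.* Throughout, $(\mathscr Z,d)$ is a metric space with $k$ points, $2\le k<\infty$, and diameter $D$. For an injective map $\varphi:\mathscr Z\to\mathbb R^m$, consider the ratios $|\varphi(x)-\varphi(y)|/d(x,y)$ over $x\ne y$. The *distortion* $\tau(\varphi)\ge1$ is the largest ratio divided by the smallest. Products of metric spaces carry the sum metric.

*b) On distances between measures.* Write $\nu(g)=\int g\,d\nu$. The distance $\mathcal W(\nu,\nu')$ is the least value of $\mathbb E\,d(Z,Z')$ over couplings with $Z\sim\nu$ and $Z'\sim\nu'$. Kantorovich–Rubinstein duality [20, Chapter 5], which here is linear programming duality, states that

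$$
\mathcal W(\nu,\nu')=\max\{|\nu(g)-\nu'(g)|:\ g:\mathscr Z\to\mathbb R\text{ is $1$-Lipschitz}\}. \tag{2}
$$

After subtracting a constant, such a $g$ satisfies $|g|\le D/2$. Hence

$$
\mathcal W(\nu,\nu')\le\frac D2\sum_{x\in\mathscr Z}|\nu(x)-\nu'(x)|=D\,\mathrm{TV}(\nu,\nu')\le D. \tag{3}
$$

*c) On bounded differences.* Let $F$ be a function of $N$ independent variables that changes by at most $c$ when any one of them is changed. McDiarmid's inequality [21] states that $\Pr(|F-\mathbb EF|>\varepsilon)\le2\exp(-2\varepsilon^2/(Nc^2))$ for every $\varepsilon>0$.

This inequality and (2) are the only results we quote.

### B. Euclidean embedding of finite metric spaces

Put $m_0=\lceil8\log k\rceil$ and $b_k=\lfloor2\log k+1\rfloor$. Since $k\ge2$, we have $m_0\le10\log k$.

**Table I. Worst-case distortions**

| Range of $m$ | Arbitrary $\mathscr Z$ | $\mathscr Z\subset\mathbb R^n$, $m<n$ | $\mathscr Z\subset\mathbb R^n$, $m\ge n$ |
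|---|---|---|---|
| $m=1,2$ | $12k$ | $12k$ | $1$ |
| $3\le m\le m_0$ | $720\,b_k\,k^{2/m}\sqrt{(\log k)/m}$ | $15\,k^{2/m}\sqrt{(\log k)/m}$ | $1$ |
| $m>m_0$ | $48\,b_k$ | $48\,b_k$ | $1$ |

**Proposition 1 (Euclidean representations).** *For every $m\ge1$, some embedding of $\mathscr Z$ in $\mathbb R^m$ has distortion at most the applicable entry of Table I.*

**Remark 1.** In [1], some entries carry the extra factor

$$
\tilde\varepsilon_{m,k}=\Big(\frac{\sqrt m+\sqrt{8\log k}}{\sqrt m-\sqrt{8\log k}}\Big)^{1/2}.
$$

This factor exceeds $1$ when $m>8\log k$, and it is not a real number otherwise. We omit it, which strengthens the statements wherever they are defined.

## III. Set-up and main results

### A. A result on concentration of measure

Let $\mathbb P$ be a law on $\mathscr Z$, let $\mathbb P^N$ be the empirical measure of $N$ independent samples from it, and put $W_N=\mathcal W(\mathbb P,\mathbb P^N)$. The rates and constants of [1] are as follows.

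**Table II. Rates and dimension constants**

| $m$ | $r_m(N)$ | $\tilde C_m$ |
|---|---|---|
| $1$ | $N^{-1/2}$ | $1/(\sqrt8-2)$ |
| $2$ | $(32+\log_2N)N^{-1/2}$ | $1/\sqrt8$ |
| $\ge3$ | $N^{-1/m}$ | $2\Big(\dfrac{m/2-1}{2(1-2^{1-m/2})}\Big)^{2/m}\Big(1+\dfrac1{m-2}\Big)\sqrt m$ |

Call $\tau$ *admissible for $(\mathscr Z,m)$* if it is either the distortion of some embedding of $\mathscr Z$ in $\mathbb R^m$ or an applicable entry of Table I.

**Theorem 1 (Adaptive concentration; [1, Theorem 1]).** *Let $m,N\ge1$ and let $\tau$ be admissible for $(\mathscr Z,m)$. Then:*

(i) $\mathbb EW_N\le\tilde C_m\,\tau D\,r_m(N)$;

(ii) *for every $\varepsilon>0$,*

$$
\Pr\Big(|W_N-\mathbb EW_N|>\tilde C_m(\tau-1)D\,r_m(N)+\varepsilon\Big)\le2\exp\Big(-\frac{2N\varepsilon^2}{\tau^2D^2}\Big).
$$

### B. A result on generalization and reconstruction

Let $\mathscr Z=\mathscr X\times\mathscr Y$, and let $\mathcal F_L$ be the class of $L$-Lipschitz maps from $\mathscr X$ to $\mathscr Y$. Fix a target $f^\star:\mathscr X\to\mathscr Y$ and a loss $\mathcal L:\mathscr Y\times\mathscr Y\to[0,\infty)$. Put $\bar L=\operatorname{Lip}(\mathcal L)\max\{1,L\}$.

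For $(X,Y)\sim\mathbb P$, let $\mu$ be the law of the noiseless pair $(X,f^\star(X))$. With $g_f(x,y)=\mathcal L(f(x),y)$, the empirical, population and excess risks of $f$ are

$$
\hat{\mathcal R}(f)=\mathbb P^N(g_f),\qquad\mathcal R(f)=\mathbb P(g_f),\qquad\mathcal R^\star(f)=\mu(g_f).
$$

**Theorem 2 (Adaptive generalization and reconstruction; [1, Theorem 2]).** *Suppose that $\mathrm{TV}(\mathbb P,\mu)\le\Delta$. Let $m,N\ge1$ and $\delta\in(0,1)$, let $\tau$ be admissible for $(\mathscr X\times\mathscr Y,m)$, and put*

$$
B=\tilde C_m(2\tau-1)\,r_m(N)+\tau\sqrt{\frac{\log(2/\delta)}{2N}}.
$$

*With probability at least $1-\delta$, both of the following hold:*

(i) $\sup_{f\in\mathcal F_L}|\mathcal R(f)-\hat{\mathcal R}(f)|\le\bar LD\,B$;

(ii) $\sup_{f\in\mathcal F_L}|\mathcal R^\star(f)-\hat{\mathcal R}(f)|\le\bar LD\,(\Delta+B)$.

**Remark 2.** Both theorems in [1] end by bounding the distortion by the tabulated values. This cannot refer to every embedding. It can mean that those values may be used in the inequalities, or that some embedding achieves them, and we prove both. In Theorem 2, the Euclidean hypothesis in Table I concerns the embedded space $\mathscr X\times\mathscr Y$. A hypothesis on $\mathscr X$ alone cannot give distortion $1$, since $\mathscr X$ may be a single point and $\mathscr Y$ arbitrary.

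## IV. Ramifications for the learning bounds

The proof gives more than Theorem 2. Define

$$
a_1(N)=\frac2{\sqrt{3N}},\qquad a_2(N)=\frac{1+\frac12\log(4N)}{\sqrt N},\qquad a_m(N)=\frac{2m}{m-2}\,(4N)^{-1/m}\quad(m\ge3). \tag{4}
$$

For any embedding $\varphi$ in $\mathbb R^m$, estimates (9), (11) and (12) below allow $B$ to be replaced by

$$
\min\Big\{\tau(\varphi)\,a_m(N),\ \sqrt{\frac k{4N}},\ 1\Big\}+\sqrt{\frac{\log(2/\delta)}{2N}}. \tag{5}
$$

The confidence term no longer involves the distortion, and $a_m(N)<4N^{-1/m}$ for every $m\ge3$.

Moreover, Step 3 below shows that the first term in the minimum can improve on the other two only when $\tau(\varphi)<k^{1/(m\vee2)}$. Among the entries of Table I, only the value $1$ is that small.

## V. Proofs

### A. Proof of Theorem 1

The following lemma is the main step.

**Lemma 1 (Averaging along segments).** *Let $S\subset\mathbb R^m$ be a finite set with at least two points. Let $K$ be its convex hull, let $\lambda$ be the uniform probability measure on $K$ within its affine hull, and put*

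$$
\rho^2=\max_{x\in S}\int_K|x-u|^2\,d\lambda(u).
$$

*If $\nu$ is a law on $S$ and $\nu^N$ is the empirical measure of $N$ independent samples from $\nu$, then*

$$
\mathbb E\sup_f|\nu^N(f)-\nu(f)|\le\rho\,I_m(N),
$$

*where the supremum is over all $1$-Lipschitz functions $f:\mathbb R^m\to\mathbb R$.*

*Proof.* Since $I_m(N)$ is nondecreasing in $m$, we may assume that the affine hull of $S$ is $\mathbb R^m$. By mollification, it suffices to consider smooth $f$ with $|\nabla f|\le1$.

For $x\in S$ and $0<s\le1$, define a vector field on $K$ by

$$
V_{s,x}(z)=\frac{x-z}{s}\cdot\frac{\mathbf 1\{z\in(1-s)x+sK\}}{s^m}. \tag{6}
$$

If $u\sim\lambda$, then $z=(1-s)x+su$ lies in $K$ by convexity. The second factor in (6) is the density of $z$ with respect to $\lambda$, and the first factor equals $x-u$. Thus, with norms taken in $L^p(\lambda)$,

$$
\|V_{s,x}\|_1=\int_K|x-u|\,d\lambda(u)\le\rho,\qquad\|V_{s,x}\|_2^2=\frac1{s^m}\int_K|x-u|^2\,d\lambda(u)\le\frac{\rho^2}{s^m}. \tag{7}
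$$

The fundamental theorem of calculus and the same substitution give

$$
f(x)-\lambda(f)=\int_0^1\!\!\int_K\big\langle\nabla f((1-s)x+su),\,x-u\big\rangle\,d\lambda(u)\,ds=\int_0^1\!\!\int_K\langle\nabla f,V_{s,x}\rangle\,d\lambda\,ds. \tag{8}
$$

Let $X_1,\dots,X_N$ be the samples, and put $\xi_s=\frac1N\sum_iV_{s,X_i}-\mathbb EV_{s,X_1}$. Integrate (8) in $x$ against $\nu^N-\nu$. The constant $\lambda(f)$ cancels, and $|\nabla f|\le1$ gives

$$
\sup_f|\nu^N(f)-\nu(f)|\le\int_0^1\|\xi_s\|_1\,ds.
$$

By (7) and the triangle inequality, $\|\xi_s\|_1\le2\rho$. Since $\xi_s$ is a centered average of $N$ independent copies of $V_{s,X_1}$, we also have

$$
\big(\mathbb E\|\xi_s\|_1\big)^2\le\mathbb E\|\xi_s\|_2^2\le\frac{\mathbb E\|V_{s,X_1}\|_2^2}{N}\le\frac{\rho^2}{Ns^m}.
$$

Integrating the smaller of the two bounds on $\mathbb E\|\xi_s\|_1$ proves the lemma. ∎

*Proof of Theorem 1.*

**Step 1: the mean, for a given embedding.** Let $\varphi:\mathscr Z\to\mathbb R^m$ have distortion $\tau$. Rescale it so that $d(x,y)\le|\varphi(x)-\varphi(y)|\le\tau\,d(x,y)$. Every $1$-Lipschitz function $g$ on $\mathscr Z$ then equals $f\circ\varphi$ for the $1$-Lipschitz function

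$$
f(z)=\min_{x\in\mathscr Z}\big\{g(x)+|z-\varphi(x)|\big\}.
$$

By (2) and Lemma 1, applied to $S=\varphi(\mathscr Z)$ and the image of $\mathbb P$, we get $\mathbb EW_N\le\rho\,I_m(N)$. Here $\rho\le\operatorname{diam}K\le\tau D$.

For $m=1$, the set $K$ is an interval, so $\rho\le\tau D/\sqrt3$. Also $I_1(N)\le\int_0^1(Ns)^{-1/2}ds=2/\sqrt N$.

For $m\ge2$, the two terms in (1) agree at $t=(4N)^{-1/m}$, and

$$
I_m(N)=2t+2\int_t^1(t/s)^{m/2}\,ds.
$$

This equals $2t(1+\log(1/t))$ if $m=2$, and it is at most $2tm/(m-2)$ if $m\ge3$. In the notation (4), we have shown for every $m$ that

$$
\mathbb EW_N\le\tau D\,a_m(N). \tag{9}
$$

**Step 2: comparison of constants.** We check that

$$
(4N)^{-1/(m\vee2)}\le a_m(N)\le\tilde C_m\,r_m(N). \tag{10}
$$

The first inequality is immediate from (4). For the second:

- If $m=1$, use $2/\sqrt3<1.2<1/(\sqrt8-2)$.
- If $m=2$, use $1+\log2<32/\sqrt8$ and $\frac12\log2<0.35<1/\sqrt8$.
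- If $m\ge3$, use $1-2^{-q}\le q$ with $q=m/2-1$, and then $m-1\ge\sqrt m$. This gives

$$
\tilde C_m\ge2\cdot4^{-1/m}\,\frac{(m-1)\sqrt m}{m-2}\ge\frac{2m}{m-2}\,4^{-1/m}.
$$

Together, (9) and (10) prove (i) whenever $\tau$ is the distortion of an embedding. This covers the entries $1$ in Table I, through the inclusion $\mathbb R^n\subset\mathbb R^m$.

**Step 3: the mean, for the other tabulated values.** Each $\mathbb P^N(x)$ has mean $\mathbb P(x)$ and variance at most $\mathbb P(x)/N$. Also $\sum_x\sqrt{\mathbb P(x)}\le\sqrt k$. Hence (3) gives

$$
\mathbb EW_N\le D\min\Big\{1,\sqrt{\frac k{4N}}\Big\}\le D\Big(\frac k{4N}\Big)^{1/(m\vee2)}. \tag{11}
$$

By (10), conclusion (i) therefore holds for every number $\tau\ge k^{1/(m\vee2)}$. All the remaining entries of Table I satisfy this condition:

- In the first row, $12k\ge\sqrt k$.
- In the second row, $m\le10\log k$, so the entries exceed $k^{2/m}$.
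- In the third row, $k^{1/m}\le e^{1/8}<48$.

**Step 4: fluctuations.** Changing one sample changes $\mathbb P^N(g)$ by at most $D/N$ for each $1$-Lipschitz $g$. By (2), it changes $W_N$ by at most $D/N$. McDiarmid's inequality gives

$$
\Pr\big(|W_N-\mathbb EW_N|>\varepsilon\big)\le2\exp(-2N\varepsilon^2/D^2). \tag{12}
$$

Since $\tau\ge1$, this implies (ii). ∎

### B. Proof of Theorem 2

For $f\in\mathcal F_L$, the function $g_f$ is $\bar L$-Lipschitz, because

$$
|g_f(x,y)-g_f(x',y')|\le\operatorname{Lip}(\mathcal L)\big(L\,d_{\mathscr X}(x,x')+d_{\mathscr Y}(y,y')\big).
$$

By (2) and (3), every $f\in\mathcal F_L$ therefore satisfies

$$
|\mathcal R(f)-\hat{\mathcal R}(f)|\le\bar L\,W_N,\qquad|\mathcal R^\star(f)-\mathcal R(f)|\le\bar L\,\mathcal W(\mu,\mathbb P)\le\bar LD\Delta.
$$

By (12), with probability at least $1-\delta$,

$$
W_N\le\mathbb EW_N+D\sqrt{\frac{\log(2/\delta)}{2N}}\le DB,
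$$

where the last step uses Theorem 1(i) and $1\le\tau\le2\tau-1$. Both conclusions hold on this event. ∎

## Appendix: Proof of Proposition 1

Section V does not use this appendix. Up to constants, Lemmas 2 and 4 are due to Matoušek [6] and Lemma 3 to Bourgain [4]. The constructions are also classical: walks around spanning trees, distances to random subsets [4], [22], and random projections [5], [23]. In Lemma 3, we shorten the usual argument by replacing its dyadic sampling densities with the measure $dp/p$.

**Lemma 2 (Embedding in the line).** *The space $\mathscr Z$ embeds in $\mathbb R$ with distortion at most $8k$.*

*Proof.* Call $C\subset\mathscr Z$ *$r$-connected* if the graph joining its points at distance at most $r$ is connected. A walk is a finite sequence of points, in which a step from $y$ to $z$ takes time $d(y,z)$.

We claim that an $r$-connected set $C$ has, from any starting point in $C$, a closed walk of duration at most $4r(\#C-1)$ with the following property. One can choose for each $y\in C$ a time $\varphi(y)$ at which the walk visits $y$, so that $|\varphi(y)-\varphi(z)|\le8k\,d(y,z)$ for all $y,z\in C$.

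If $r$ is below the least positive distance in $\mathscr Z$, then $C$ is a single point and the claim is trivial. It therefore suffices to pass from $r/2$ to $r$.

Walk around a spanning tree of the graph on $C$, which takes time at most $2r(\#C-1)$. At the first visit to each $(r/2)$-connected component $C'$ of $C$, insert the closed walk that the claim provides for $C'$, and shift its chosen times accordingly. The insertions take total time at most $\sum_{C'}2r(\#C'-1)\le2r(\#C-1)$, so the duration is as claimed.

Pairs in the same component inherit the required bound. For any other pair, $d(y,z)>r/2$, so $|\varphi(y)-\varphi(z)|\le4rk\le8k\,d(y,z)$. This proves the claim.

Apply it to $C=\mathscr Z$ and $r=D$. The triangle inequality supplies the lower bound $|\varphi(y)-\varphi(z)|\ge d(y,z)$. ∎

**Lemma 3 (Embedding in some Euclidean space).** *The space $\mathscr Z$ embeds in a Euclidean space with distortion at most $2H_k$, where $H_k=\sum_{i=1}^k1/i$.*

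*Proof.* Let $A_p$ contain each point of $\mathscr Z$ independently with probability $p$. Give each nonempty $A\subset\mathscr Z$ the weight $w(A)=\int_0^1\Pr(A_p=A)\,dp/p$. Given two disjoint sets of sizes $a\ge0$ and $b\ge1$, the sets $A$ that miss the first and meet the second have total weight

$$
\int_0^1(1-p)^a\big(1-(1-p)^b\big)\frac{dp}p=\sum_{i=a+1}^{a+b}\frac1i\ge\frac b{a+b}. \tag{13}
$$

Taking $a=0$ and $b=k$ shows that $w/H_k$ is a probability measure.

Fix $x\ne y$. The number $|d(x,A)-d(y,A)|$ is the length of the set of radii $r\ge0$ for which $A$ meets exactly one of the closed $r$-balls about $x$ and $y$. For $r<d(x,y)/2$ these balls are disjoint. Applying (13) in both orders shows that the sets meeting exactly one of them have weight at least $1$. Integrating over $r$ gives

$$
\sum_Aw(A)\,|d(x,A)-d(y,A)|\ge d(x,y)/2.
$$

Let $\psi(x)$ be the function $A\mapsto d(x,A)$. With norms taken in $L^p(w/H_k)$,

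$$
\frac{d(x,y)}{2H_k}\le\|\psi(x)-\psi(y)\|_1\le\|\psi(x)-\psi(y)\|_2\le\|\psi(x)-\psi(y)\|_\infty\le d(x,y).
$$

Thus $\psi$ is the required embedding in the Euclidean space $L^2(w/H_k)$. ∎

**Lemma 4 (Reducing the dimension).** *For $1\le m\le m_0$, every $k$-point subset of a Euclidean space embeds in $\mathbb R^m$ with distortion at most $9k^{2/m}\sqrt{(\log k)/m}$.*

*Proof.* Let $G$ be a matrix with $m$ rows and independent standard Gaussian entries. For a unit vector $v$, the variable $Q=|Gv|^2$ satisfies $\mathbb Ee^{\theta Q}=(1-2\theta)^{-m/2}$ for $\theta<1/2$.

Put $\beta=k^{-4/m}/e$, and recall that $m\le10\log k$. Markov's inequality with $\theta=1/4$ and with $\theta=(1-1/\beta)/2$ gives, respectively,

$$
\Pr(Q\ge24\log k)\le2^{m/2}k^{-6}\le k^{-2},\qquad\Pr(Q\le\beta m)\le(\beta e^{1-\beta})^{m/2}\le k^{-2}.
$$

Since $2k^{-2}\binom k2<1$, some $G$ avoids both events for the normalized difference of every pair of points. Its distortion is at most $\sqrt{24(\log k)/(\beta m)}$, and $\sqrt{24e}<9$. ∎

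*Proof of Proposition 1.* The entries $1$ are given by inclusion. The other entries in the first row follow from Lemma 2.

We have $H_k\le b_k$. This is direct for $k=2$, and $H_k\le1+\log k\le2\log k\le b_k$ for $k\ge3$.

In the second row, Lemma 4 gives the Euclidean entry. For arbitrary $\mathscr Z$, composing Lemmas 3 and 4 gives distortion at most $18\,b_k\,k^{2/m}\sqrt{(\log k)/m}$.

At $m=m_0$, this last bound is at most $18e^{1/4}b_k/\sqrt8<9b_k$. The inclusion $\mathbb R^{m_0}\subset\mathbb R^m$ then gives the third row. ∎
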